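# Implicit Bias of a Triple-Inertial Alternating Optimization Method in Homogeneous Networks: Feature-Norm Margins and Conditions for Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on an unregularized homogeneous network favors classifiers whose margin is large relative to the norm of the weights. Alternating minimization (AM) trains the same networks by treating the activations as variables, but its convergence theory does not say which classifier it selects. We answer this question for a variant of the triple-inertial method of Yan, Xu, Wang and Peng, applied to bias-free networks with ReLU, leaky ReLU or linear layers under cross-entropy. The variant enforces the activation constraints exactly and uses sufficiently damped, norm-scaled steps with first inertial coefficient below $1/2$.

Suppose that the objective and the momentum fall below a fixed inverse power of the size of the iterate. Then, at any depth, the loss is $O(1/k)$ and every limiting direction asymptotically satisfies the Karush–Kuhn–Tucker (KKT) conditions of a different margin problem. That problem penalizes the last layer and the features, and does not penalize the hidden weights. If the inputs are also linearly independent, all normalized training margins become equal, which can fail for gradient flow from the same start.

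For one hidden leaky ReLU layer and linearly independent inputs, any start with objective below $\log 2$ leads to within-class collapse of the normalized features. With two classes, full neural collapse then follows from every start that is better than the zero network.

## 1. Introduction

A large network can usually fit its training data in many ways, so the optimizer decides which classifier is learned. For gradient descent (GD) on homogeneous networks, the limiting directions are described by the KKT conditions for minimizing the norm of all weights under margin constraints [1, 2, 3].

AM methods replace backpropagation by local subproblems in the weights and activations [4, 5, 6, 7, 8]. Yan et al. [9] recently proposed a triple-inertial AM method (TIAM). They report higher test accuracy than GD and Adam with the same architecture and loss, which suggests that AM may select different classifiers. Two obstacles have stood in the way of a theory. (1) The analysis in [9] assumes a coercive objective. Unregularized cross-entropy is not coercive, and it has no minimizer on data that the network can fit. (2) The activations are updated only once per sweep, so AM does not reduce to a gradient method in the weights.

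The second obstacle turns out to determine the answer. Changing a hidden weight requires moving the stored activations after it, and the cost of moving the last of them eventually dominates. Our results concern Algorithm 1, whose differences from TIAM are listed in Remark 1. The contributions are as follows:

- **Implicit Bias at Every Depth:** Under a late-phase condition (Assumption 1), the margin divided by $\|W_L\|\|a_{L-1}\|$ converges to a positive limit. Here $W_L$ is the last layer and $a_{L-1}$ is the feature matrix. Limiting directions asymptotically satisfy the KKT conditions of the corresponding margin problem. That problem does not involve the penalty parameter or the inertial coefficients.
- **Neural Collapse without Regularization:** Under the same condition, linearly independent inputs force all samples to have the same limiting margin. For one hidden leaky ReLU layer and such inputs, an explicit bound on the initial objective replaces the late-phase condition. We then prove within-class collapse for any number of classes, and full neural collapse for two classes or three classes of equal size.
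- **Separation from Backpropagation:** At every depth, there are data and a starting network for which AM equalizes the margins and gradient flow does not. We also show that within-class collapse can fail when leaky ReLU is replaced by ReLU.

Section 2 reviews related work, and Section 3 gives the model and the algorithm. Section 4 states the main results. Section 5 compares AM with gradient flow, Section 6 treats the choice of activation, and Section 7 concludes. All proofs are in the Appendix.

## 2. Related Work

### 2.1. Implicit Bias of GD Methods

Soudry et al. [1] proved that GD on separable logistic regression converges in direction to the support vector machine. Lyu and Li [2] treated homogeneous networks by showing that a smoothed normalized margin increases. Ji and Telgarsky [3] proved directional convergence for gradient flow. Wang et al. [10] showed that momentum preserves the bias of linear models. Kunin et al. [11] studied models whose parameters scale at different rates, and found that the fastest-scaling parameters determine the bias. We borrow the smoothed margin and the selection of nearly radial iterates from [2], and the use of unequal scaling rates from [11].

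Papyan et al. [12] observed *neural collapse*: features concentrate at class means that form a regular simplex. Many explanations treat the features as free variables [13, 14]. In that model, Ji et al. [15] derived the KKT conditions reached by unregularized gradient flow and identified the global optima with neural collapse. This is the result closest to ours. For networks trained on actual inputs, Jacot et al. [16] obtained approximate collapse using weight decay and several final linear layers. Min et al. [17] treated shallow ReLU networks on orthogonally separable data, and Kunin et al. [11] used a normalization layer. Garrod et al. [18] showed that depth can favor other geometries. In our setting the features are computed from the inputs, and the algorithm itself produces the penalty on their norm.

### 2.2. AM Methods for Deep Learning

Carreira-Perpiñán and Wang [4] introduced auxiliary activations with quadratic penalties, and Taylor et al. [5] developed a related splitting method. Zeng et al. [6] proved convergence of block coordinate descent to critical points. Wang et al. [7, 8] avoided matrix inversions through linearized subproblems. TIAM [9] adds three extrapolations, following inertial proximal methods [19, 20]. These works study convergence or stationarity. Zach and Estellers [21] observed that networks trained by AM can behave almost linearly, and Liu et al. [22] pointed out that a small penalized objective need not imply a small network loss. We know of no earlier margin characterization for AM training.

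**Table 1. Notation.** All matrix norms are Frobenius norms unless marked otherwise.

| Notation | Description |
|---|---|
| $L,\ n,\ K$ | Numbers of layers, samples and classes |
| $X=a_0$ | Matrix with the inputs $x_i$ as columns |
| $W_l,\ z_l,\ a_l$ | Weights, pre-activations and activations |
| $r_l$ | Residual $z_l-W_la_{l-1}$ |
| $\omega_l,\ \alpha_l$ | $(1+\Vert W_l\Vert^2)^{1/2}$ and $(1+\Vert a_l\Vert^2)^{1/2}$ |
| $\Pi$ | Orthogonal projector of $\mathbb R^K$ onto $\mathbf 1^\perp$ |
| $\odot,\ X^+$ | Entrywise product and pseudoinverse |

## 3. Model and Algorithm

### 3.1. Problem Formulation

Let $L,K\ge2$, and let every class occur among the labels $y_1,\dots,y_n$. The widths are arbitrary. Layer $l<L$ has activation $h_l(t)=\max(t,\sigma_lt)$ with $\sigma_l\in[0,1]$. For logits $f\in\mathbb R^{K\times n}$ and $c\ne y_i$, define the margins and the loss by
$$q_{ic}=f_{y_i,i}-f_{c,i},\qquad q_{\min}=\min_{i,c}q_{ic},\qquad R(f)=\sum_i\log\Big(1+\sum_{c\ne y_i}e^{-q_{ic}}\Big).$$
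The margin of sample $i$ is $\min_c q_{ic}$.

Let $u$ collect $W_1,\dots,W_L$ and the pairs $(z_l,a_l)$ for $1\le l<L$. For $\rho>0$, the training problem is
$$\min_u\ F(u)=\sum_{l=1}^L\phi_l\quad\text{s.t. } a_l=h_l(z_l),\qquad \phi_L=R(W_La_{L-1}),\quad \phi_l=\frac\rho2\|r_l\|^2\ \ (l<L).\tag{1}$$
Put $P_L=-\nabla R(W_La_{L-1})$ and $P_l=\rho r_l$ for $l<L$. Then
$$\nabla_{W_l}F=-P_la_{l-1}^\top,\qquad \nabla_{z_l}F=P_l,\qquad \nabla_{a_l}F=-W_{l+1}^\top P_{l+1}.$$

The implicit bias will be described by the *feature-norm margin problem*
$$\min\ \tfrac12\|W_L\|^2+\tfrac12\|a_{L-1}\|^2\quad\text{s.t. } z_l=W_la_{l-1},\ \ a_l=h_l(z_l),\ \ q_{ic}\ge\gamma,\tag{2}$$
where $\gamma>0$ only fixes the scale. A *multiplier* is a matrix $\Lambda$ with columns $\sum_{c\ne y_i}\mu_{ic}(e_{y_i}-e_c)$, where $\mu_{ic}\ge0$ and $\mu_{ic}=0$ whenever $q_{ic}>\gamma$. The KKT conditions of (2) ask for a multiplier, matrices $B_l$, and entrywise subgradients $S_l\in\partial h_l(z_l)$ such that
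$$\begin{aligned}
W_L&=\Lambda a_{L-1}^\top, & B_{L-1}&=S_{L-1}\odot(W_L^\top\Lambda-a_{L-1}),\\
B_la_{l-1}^\top&=0\quad(l<L), & B_l&=S_l\odot(W_{l+1}^\top B_{l+1})\quad(l<L-1).
\end{aligned}\tag{3}$$

Consider a last layer $W$ and a feature matrix $A$, both of norm one. The pair has *within-class collapse* if columns of $A$ with the same label are equal. It has *full neural collapse* if
$$WW^\top=\frac{\Pi}{K-1},\qquad Ae_i=\sqrt{K/n}\;W^\top e_{y_i}\quad\text{for all }i.\tag{4}$$

### 3.2. Triple-Inertial Parameter Updates

Fix $\beta>0$ and $p_1\in[0,1/2)$. The coefficients $p_2,p_3\in[0,1]$ may vary between sweeps. As in [9], each variable $v$ has three extrapolations:
$$\tilde v=v^k+p_1(v^k-v^{k-1}),\qquad \hat v=v^k+p_2(v^k-v^{k-1}),\qquad \bar v^{j}=v^j+p_3(v^j-v^{j-1}).$$

**Algorithm 1.** Start from a feasible point $u^0=u^{-1}$. For $k=0,1,\dots$ and $l=1,\dots,L$, perform the following steps.

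1. Update the weights, omitting the last argument when $l=L$:
$$W_l^{k+1}=\tilde W_l-\frac{\nabla_W\phi_l(\bar a_{l-1}^{k+1},\hat W_l,\bar z_l^k)}{\beta(\alpha_{l-1}^k)^2}.\tag{5}$$
2. If $l<L$, compute $g_z=\nabla_z\phi_l(\bar a_{l-1}^{k+1},\bar W_l^{k+1},\hat z_l)$ and $g_a=\nabla_a\phi_{l+1}(\hat a_l,\bar W_{l+1}^k,\bar z_{l+1}^k)$, and choose
$$(z_l^{k+1},a_l^{k+1})\in\operatorname*{argmin}_{a=h_l(z)}\ \langle g_z,z\rangle+\langle g_a,a\rangle+\frac\beta2\|z-\tilde z_l\|^2+\frac{\beta(\omega_{l+1}^k)^2}{2}\|a-\tilde a_l\|^2.\tag{6}$$

Problem (6) is solved entrywise by minimizing a quadratic on each of two half-lines.

**Remark 1.** Algorithm 1 keeps the block order, the linearized subproblems and the three extrapolations of TIAM. It differs in the following ways, and we make no claim about unmodified TIAM.

- TIAM allows a tolerance in the activation constraint and updates $z_l$ and $a_l$ separately. Here the tolerance is zero and they are updated together.
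- The logits are not auxiliary variables, and there are no biases or regularizers.
- Steps are set from norms, without backtracking or a fallback step.
- The schedules of [9] for $p_2$ and $p_3$ are covered, but its schedule $p_1\to1$ is not. The non-inertial case $p_1=p_2=p_3=0$ is included.

## 4. Convergence Analysis

Let $M(u)$ multiply the $W_l$-, $z_l$- and $a_l$-components of a vector by $\alpha_{l-1}^2$, $1$ and $\omega_{l+1}^2$, respectively. It defines the inner product $\langle v,v'\rangle_u=\langle M(u)v,v'\rangle$, with norm $|\cdot|_u$ and dual norm $|\cdot|_*$. An index $k$ means evaluation at $u^k$. Set
$$d^k=u^k-u^{k-1},\qquad b_k=|d^{k+1}|_k,\qquad D_k=b_k^2+b_{k-1}^2,\qquad E_k=F(u^k)+\tfrac\beta4b_{k-1}^2.$$
Energies such as $E_k$ are standard for inertial methods [19]. With $\kappa_l=2^{l-L}$, we measure the size of $u$ by
$$N^2=2\kappa_1\omega_1^2\alpha_0^2+\sum_{l=2}^L\kappa_l\omega_l^2\alpha_{l-1}^2+\sum_{l<L}2\kappa_l\|z_l\|^2.\tag{7}$$

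The positive constants $c,C,\beta_0$ depend only on $L,n,K,\rho,p_1$. The constants $C_\beta$ and $\delta\in(0,1/4]$ may also depend on $\beta$. The proofs determine $\beta_0$ and $\delta$, and **we take $\beta\ge\beta_0$ throughout**. Asymptotic notation refers to $k\to\infty$ in a fixed run.

**Assumption 1.** At some iteration $k_0$, we have $E_{k_0}N_{k_0}^{2L}\le\delta$.

This condition plays the role of the small-loss assumption in [2, 3]. It holds at $k_0=0$ if we take any network that classifies the data correctly, multiply its last layer by a large constant, and initialize by a forward pass.

### 4.1. Convergence Properties

**Lemma 1 (Energy Decrease).** If $E_k\le n\log K$, then $b_{k-1},b_k\le1/2$ and $E_k-E_{k+1}\ge D_k$.

**Lemma 2 (Loss and Residual Bounds).** If $E_k\le1/4$, then
$$R_k\log(1/R_k)\le C_\beta N_k\sqrt{D_k},\qquad \max_l\|P_l^k\|\le C_\beta N_k^L\sqrt{D_k},\qquad E_k-R_k\le C_\beta N_k^{2L}D_k.$$

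The main lemma compares each step with a rescaling of the network. Let $\xi(u)$ be obtained by multiplying $W_1$ by $2\kappa_1$, $W_l$ by $\kappa_l$ for $l\ge2$, and $(z_l,a_l)$ by $2\kappa_l$. These rates have two properties: the rescaling respects the forward pass, and $\xi$ is the gradient of $N^2/2$ in the metric of the algorithm. Define
$$Z_k=\log(1/E_k),\qquad \Gamma_k=Z_k/N_k,\qquad H^2=N^2-\omega_L^2\alpha_{L-1}^2+\omega_L^2+\alpha_{L-1}^2,$$
$$s_k=\frac{E_kZ_k}{(1-p_1)\beta N_k^2},\qquad T_k=\frac{|d^{k+1}-s_k\xi^k|_k^2}{s_kN_k^2}+\frac{s_kH_k^2}{N_k^2}.\tag{8}$$
Thus $\Gamma_k$ is a smoothed normalized margin. The first term of $T_k$ measures how far the step is from a rescaling. The second is small when $\|W_L\|\|a_{L-1}\|$ accounts for nearly all of $N$.

**Lemma 3 (Margin Increase).** If $E_j\le1/4$ and $m\ge j$, then
$$\log\frac{\Gamma_{m+1}}{\Gamma_j}\ \ge\ c\sum_{k=j}^{m-1}T_k-C_\beta\Big(\sqrt{E_j}+\sum_{k=j}^{m-1}N_k^{2L}D_k\Big).\tag{9}$$

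**Lemma 4 (Persistence).** Under Assumption 1, $\Gamma_k$ converges to some $\gamma\in(0,\infty)$. Moreover, $E_k=O(1/k)$, $N_k=\Theta(\log k)$, $\sum_{k\ge k_0}T_k<\infty$ and $\sum_{k\ge k_0}s_k=\infty$.

### 4.2. Implicit Bias of the Algorithm

**Theorem 1 (Loss and Margin).** Under Assumption 1, Algorithm 1 has the following properties.

(a) $F(u^k)=O(1/k)$. The stored features and logits differ by $o(1)$ from those of a forward pass, so the loss of the network itself is also $O(1/k)$.

(b) $\|W_L^k\|\|a_{L-1}^k\|=\Theta(\log k)$, and each factor is $(\log k)^{1/2+o(1)}$.

(c) $q_{\min}^k/(\|W_L^k\|\|a_{L-1}^k\|)\to\gamma>0$.

In particular, the iterates are unbounded, and the loss does not converge linearly.

A *limiting direction* is a limit point $(W^*,A^*)$ of $(W_L^k/\|W_L^k\|,\ a_{L-1}^k/\|a_{L-1}^k\|)$. The *rescaled iterate* is obtained by dividing $(z_l,a_l)$ by $\alpha_l$, $W_1$ by $\alpha_1$, $W_l$ by $\alpha_l/\alpha_{l-1}$ for $1<l<L$, and $W_L$ by $\omega_L$. It defines the same classifier.

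**Theorem 2 (Implicit Bias).** Under Assumption 1, every limiting direction has a multiplier $\Lambda$ with $W^*=\Lambda A^{*\top}$. It is approached by a subsequence of rescaled iterates that satisfy the constraints of (2) and the equations (3) with errors tending to zero.

If the rescaled weights are bounded, then $W^*$ and $A^*$ are the last layer and features of an exact KKT point of (2). They are bounded whenever $L=2$ and $\sigma_1>0$.

The hidden weights do not appear in the objective of (2). The next results describe how the algorithm uses this freedom.

### 4.3. Neural Collapse

**Theorem 3 (Equal Margins and Collapse).** Suppose that Assumption 1 holds, and let $(W^*,A^*)$ be any limiting direction.

(a) If the inputs are linearly independent, every sample has margin exactly $\gamma$ in $W^*A^*$. Hence the ratio of the margins of any two samples tends to one.

(b) If, in addition, $K=2$ and the last hidden layer is linear, then full neural collapse holds.

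(c) Suppose that $\sigma_{L-1}>0$ and that, for large $k$, the columns of $a_{L-2}^k$ are linearly independent, with least singular value satisfying $\alpha_{L-2}^k/s_{\min}(a_{L-2}^k)=O(\|W_L^k\|)$. Then within-class collapse holds. Full neural collapse holds if $K=2$, or if the classes have equal size and $\operatorname{rank}W^*=K-1$. The rank condition is automatic for $K=3$.

Parts (a) and (b) allow any depth and include ReLU layers. For one hidden layer, no hypothesis on the trajectory is needed.

**Theorem 4 (Collapse from an Explicit Sublevel Set).** Let $L=2$ and $\sigma_1>0$, and let the inputs be linearly independent. Suppose that $F(u^0)<\log2$, or that $K=2$ and $F(u^0)<n\log2$. Then Assumption 1 holds, and every limiting direction has within-class collapse. Full neural collapse holds if $K=2$, or if $K=3$ and the classes have equal size.

For two classes, $n\log2$ is the objective value of the zero network. The inputs need not be close to orthogonal, and the labels are arbitrary.

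## 5. Comparison with Gradient Flow

**Proposition 1.** Take any depth $L\ge2$, any slopes, and hidden widths at least two. Let $x_1=e_1$, $x_2=2e_1+\varepsilon e_2$ and $x_3=e_3$ have labels $1,1,2$. There is a starting network such that, for all sufficiently small $\varepsilon>0$, the margin of $x_2$ divided by that of $x_1$

- tends to $1$ under Algorithm 1, initialized by a forward pass;
- stays at least $3/2$ under gradient flow on the network loss.

The two methods therefore select different normalized functions. This is not a claim that AM generalizes better. In this example, equal margins force the ratio of the network's Lipschitz constant to its margin to be at least of order $1/\varepsilon$.

## 6. The Effect of Variants of the ReLU Activation Function

The experiments in [9] compare ReLU with several variants. In Theorem 4, the difference between ReLU and leaky ReLU is essential.

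**Proposition 2 (ReLU).** Let $L=2$, $\sigma_1=0$ and $X=I_n$, with hidden width $n$. There is a start satisfying Assumption 1 for which the columns of every $A^*$ are nonzero and mutually orthogonal. Within-class collapse then fails if some class has two samples.

When all slopes equal one, the limit can be identified without assuming independent inputs.

**Proposition 3 (Linear Activations).** Let $K=2$ and all $\sigma_l=1$, and suppose that Assumption 1 holds. Write $\varsigma_i=1$ for class 1 and $\varsigma_i=-1$ for class 2. The vector of training scores $(f_{1,i}-f_{2,i})_i$ converges in direction to $X^\top w^\star$, where $w^\star$ solves
$$\min_w\ \sum_i\langle w,x_i\rangle^2\quad\text{s.t. }\varsigma_i\langle w,x_i\rangle\ge1.$$

This is the support vector machine of the whitened data. Its training scores are unchanged by invertible linear transformations of the inputs, although Algorithm 1 never inverts a matrix.

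## 7. Conclusion

In its late phase, Algorithm 1 is governed by a margin problem that penalizes features instead of hidden weights. Under the conditions of Theorems 3 and 4, this produces neural collapse without regularization. The directional results are asymptotic and carry no rate, so they do not by themselves explain test accuracy after a few hundred sweeps. Open cases include positive tolerance, the schedule $p_1\to1$, non-homogeneous activations, and the rank condition for $K\ge4$.

## Appendix

We call $(a_{L-1},W_L)$ the *top* variables and all others the *lower* variables, and write $v=v^{\rm top}+v^{\rm low}$. The term $\phi_L$ depends only on the top variables, and the other terms only on the lower ones. Put $\underline b_k=|(d^{k+1})^{\rm low}|_k$.

### A. Preliminary Results

**Lemma 5.** Let $\pi_{ic}$ be the softmax probabilities. Column $i$ of $P_L$ is $\sum_{c\ne y_i}\pi_{ic}(e_{y_i}-e_c)$, where $\pi_{ic}\le e^{-q_{ic}}$, and
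$$\|\nabla R\|\le2R,\qquad\|\nabla^2R\|_{\rm op}\le2R,\qquad \log\frac1{e^R-1}\le q_{\min}\le\log\frac{nK}R.\tag{A.1}$$
If $R\le\log2$, then, with $f=W_La_{L-1}$,
$$\langle P_L,f\rangle\ge\chi(R):=(1-e^{-R})\log\frac1{e^R-1}.\tag{A.2}$$
If $R\le1/4$, then $\chi(R)\ge(1-2R)R\log(1/R)$ and $\log(1/R)\le CN$.

**Proof.** If $\ell_i$ is the loss of sample $i$, then $\sum_{c\ne y_i}\pi_{ic}=1-e^{-\ell_i}\le\ell_i$. This bounds the gradient. The Hessian block of sample $i$ is positive semidefinite, with trace $1-\sum_c\pi_{ic}^2\le2\ell_i$. The margin bounds follow from $\log(1+e^{-q_{\min}})\le R\le nKe^{-q_{\min}}$.

For (A.2), use $\langle P_L,f\rangle=\sum\pi_{ic}q_{ic}$ and $\sum_i(1-e^{-\ell_i})\ge1-e^{-R}$. The last claims follow from $1-e^{-R}\ge R-R^2/2$, $e^R-1\le Re^R$ and $q_{\min}\le2N$. ∎

**Lemma 6.** If $|v|_u\le1$, then passing from $u$ to $u+v$ changes each $\omega_l,\alpha_l$ by a relative amount at most $|v|_u$, and changes $N$ and $H$ by at most $C|v|_u$. Moreover,
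$$\Big|\log\frac{N(u+v)}{N(u)}-\frac{\langle\xi,v\rangle_u}{N(u)^2}\Big|\le C|v|_u^2,\tag{A.3}$$
$$|\xi|_u^2\le2N^2-H^2,\qquad|\xi^{\rm low}|_u\le H,\qquad-\langle\nabla F,\xi\rangle=2\langle P_L,f\rangle-\sum_{l<L}2\kappa_l\rho\|r_l\|^2.\tag{A.4}$$

**Proof.** Let $v_W,v_a$ be the increments of $W_l,a_{l-1}$, with $v_a=0$ if $l=1$. The numbers $\omega_l,\alpha_{l-1}\ge1$ change by at most $\|v_W\|,\|v_a\|$. Their product changes by at most
$$\alpha_{l-1}\|v_W\|+\omega_l\|v_a\|+\|v_W\|\|v_a\|\le3|v|_u.$$
Both $N$ and $H$ are weighted Euclidean norms of such quantities and the $\|z_l\|$, which proves the first claims. The increment of $\omega_l^2\alpha_{l-1}^2/2$ equals
$$\alpha_{l-1}^2\langle W_l,v_W\rangle+\omega_l^2\langle a_{l-1},v_a\rangle$$
up to $C|v|_u^2$. Hence the increment of $N^2/2$ is $\langle\xi,v\rangle_u$ up to $C|v|_u^2$. Since $N\ge1$, (A.3) follows.

We have $|\xi^{\rm top}|_u^2=2\omega_L^2\alpha_{L-1}^2-\omega_L^2-\alpha_{L-1}^2$. Since $2\kappa_l\le1$ for $l<L$, we also have $|\xi^{\rm low}|_u^2\le N^2-\omega_L^2\alpha_{L-1}^2$. These give the two inequalities in (A.4). Finally, the derivatives of $f$ and $r_l$ along $\xi$ are $2f$ and $2\kappa_lr_l$. ∎

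**Lemma 7.** If $F(u)\le n\log K$ and $|v|_u\le2$, then $|\nabla F(u+v)|_*\le C$, and
$$|(\nabla F(u+v)-\nabla F(u))^{\rm low}|_*\le C|v^{\rm low}|_u,\qquad|(\nabla F(u+v)-\nabla F(u))^{\rm top}|_*\le CR(u)|v|_u.$$

**Proof.** The product $W_la_{l-1}$ changes by at most $\alpha_{l-1}\|v_W\|+\omega_l\|v_a\|+\|v_W\|\|v_a\|$. For $l<L$, therefore, $P_l$ changes by at most $C|v^{\rm low}|_u$, and $\|P_l\|\le\sqrt{2\rho F}$. By (A.1), $\log R$ is 2-Lipschitz in the logits. Thus $P_L$ changes by at most $CR(u)|v|_u$, and $\|P_L\|\le2R(u)$. Insert these bounds into the gradient formulas following (1). The dual norm divides the $W_l$- and $a_{l-1}$-components by $\alpha_{l-1}$ and $\omega_l$, which removes the dependence on the size of $u$. ∎

Let $g^k$ collect the gradients used in sweep $k$. Then $u^{k+1}$ minimizes the separable model
$$\langle g^k,u\rangle+\tfrac\beta2|u-u^k-p_1d^k|_k^2$$
over the feasible set. The gradient of this model at $u^{k+1}$ is
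$$G^k=g^k+\beta M(u^k)(d^{k+1}-p_1d^k).$$
Let $J_k$ be the $|\cdot|_k$-norm of the part of $d^{k+1}$ on the scalar pairs $(z,a)$ with $z^kz^{k+1}<0$.

**Lemma 8.** There are $S_l\in\partial h_l(z_l^{k+1})$ such that
$$G^k_{W_l}=0,\qquad G^k_{z_l}+S_l\odot G^k_{a_l}=0,\qquad G^k_{z_l}\odot z_l^{k+1}+G^k_{a_l}\odot a_l^{k+1}=0.\tag{A.5}$$
Also, $\langle G^k,d^{k+1}\rangle\le\frac\beta2J_k^2$.

**Proof.** The first two equations are first-order conditions. At a zero entry, the one-sided derivatives give $G_z+G_a\ge0\ge G_z+\sigma_lG_a$, so a suitable slope in $[\sigma_l,1]$ exists. The third equation follows from $S_l\odot z_l^{k+1}=a_l^{k+1}$.

If $z^kz^{k+1}\ge0$, the segment between the two pairs is feasible, so that entry contributes at most zero to $\langle G^k,d^{k+1}\rangle$. On the remaining entries, comparing the model at the new and old points gives the bound $\frac\beta2J_k^2$. ∎

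### B. Proofs of the Lemmas

**Proof of Lemma 1.** We have $b_{k-1}\le2\sqrt{E_k/\beta}\le C/\sqrt\beta$. Comparing a block's new and old values in the model shows that it moves by at most $2|g|_*/\beta+|d^k|_k$, where $g$ is its gradient. By Lemma 7, $|g|_*\le C$ as long as the earlier blocks have moved by at most $1/2$ in total. Induction along the sweep gives $b_k\le C/\sqrt\beta\le1/2$ for large $\beta_0$.

Each gradient is evaluated at a point whose components differ from those of $u^k$ by $p_2d^k$, $p_3d^k$ or $(1+p_3)d^{k+1}$. For $u'$ on the segment $[u^k,u^{k+1}]$, Lemmas 6 and 7 therefore give
$$|(g^k-\nabla F(u'))^{\rm low}|_*\le C(\underline b_k+\underline b_{k-1}),\qquad|(g^k-\nabla F(u'))^{\rm top}|_*\le CR_k\sqrt{D_k}.\tag{B.1}$$
Lemma 8 and $|d^k|_k\le(1+b_{k-1})b_{k-1}$ give
$$\langle g^k,d^{k+1}\rangle\le-\beta b_k^2+\tfrac\beta2J_k^2+\tfrac{\beta p_1}2(1+b_{k-1})D_k.$$
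Integrate $\nabla F$ along the segment, and put $c_0=1/4-p_1/2>0$. We obtain
$$E_k-E_{k+1}\ge\beta c_0D_k+\tfrac\beta2(b_k^2-J_k^2)-C(\underline b_k^2+\underline b_{k-1}^2)-C\sqrt{\beta E_k}\,D_k.\tag{B.2}$$
The right side is at least $D_k$ when $\beta_0$ is large. ∎

**Proof of Lemma 2.** Whenever $E_k\le n\log K$, (B.1) gives $|G^k-\nabla F(u^k)|_*\le C_\beta\sqrt{D_k}$. By (A.5), at $u^k$,
$$\|P_la_{l-1}^\top\|\le C_\beta\alpha_{l-1}\sqrt{D_k},\qquad\|P_l-S_l\odot(W_{l+1}^\top P_{l+1})\|\le C_\beta\omega_{l+1}\sqrt{D_k}.\tag{B.3}$$
Hence $\langle P_L,f\rangle=\langle P_La_{L-1}^\top,W_L\rangle\le C_\beta N_k\sqrt{D_k}$. Lemma 5 gives the first claim and $\|P_L\|\le C_\beta N_k\sqrt{D_k}$. Since $\omega_l\le CN$, backward induction in (B.3) gives the second claim. The third follows from
$$E_k-R_k=\frac1{2\rho}\sum_{l<L}\|P_l\|^2+\frac\beta4b_{k-1}^2.\qquad∎$$

**Proof of Lemma 3.** Sums run over $j\le k<m$. We write $\eta$ for the error term in (9), allowing its constant to change. Put $\lambda_k=\log(N_{k+1}/N_k)$. By Lemmas 1 and 6, $|\lambda_k|\le Cb_k\le C\sqrt{E_j}$ for $k\ge j-1$.

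*Step 1: quantities controlled by $T_k$.* On entries that change sign, $d^{k+1}$ and $\xi^k$ have nonpositive product. Thus $J_k\le|d^{k+1}-s_k\xi^k|_k$. Also, $\underline b_k\le|d^{k+1}-s_k\xi^k|_k+s_kH_k$ by (A.4). Consequently,
$$\frac{J_k^2}{s_kN_k^2}\le T_k,\qquad\frac{\underline b_k^2}{s_kN_k^2}\le2T_k,\qquad\frac{H_k\underline b_k}{N_k^2}\le2T_k,\qquad\frac{b_k}{N_k}\le2(s_k+T_k).\tag{B.4}$$
Expanding the square in (8) and using (A.3) and (A.4) gives
$$\frac{b_k^2}{s_kN_k^2}\ge T_k+2\lambda_k-2s_k-Cb_k^2.\tag{B.5}$$

*Step 2: growth of $N$.* By (A.5), $\langle G^k,\xi^{k+1}\rangle=0$. Lemma 2 gives $|G^k|_*\le C_\beta N_k^L\sqrt{D_k}$, and $|\xi^{k+1}-\xi^k|_k\le b_k$. Hence $|\langle G^k,\xi^k\rangle|\le C_\beta N_k^LD_k$. Apply (A.3) at $u^k$ to $d^{k+1}$ and $-d^k$ to get
$$\beta(\lambda_k-p_1\lambda_{k-1})\ge-\frac{\langle g^k,\xi^k\rangle}{N_k^2}-C_\beta N_k^LD_k.$$
Since $Z_k\le\log(1/R_k)\le CN_k$, Lemmas 2 and 5 yield
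$$\langle P_L,f\rangle\ge E_kZ_k-(E_k-R_k)Z_k-2R_k^2\log(1/R_k)\ge E_kZ_k-C_\beta N_k^{2L+1}D_k.$$
Together with (A.4), (B.1) and Lemma 2, this implies
$$-\langle g^k,\xi^k\rangle\ge2E_kZ_k-CH_k(\underline b_k+\underline b_{k-1})-C_\beta N_k^{2L+1}D_k.$$
The ratio $H/N^2$ changes by at most $Cb_{k-1}$ between iterations $k-1$ and $k$. Thus, after division by $N_k^2$, (B.4) bounds the sum of the middle terms by $C\sum T_k+\eta$. Summing and dividing by $(1-p_1)\beta$ gives
$$\sum\lambda_k\ge2\sum s_k-\frac C\beta\sum T_k-\eta.\tag{B.6}$$

*Step 3: growth of $Z$.* The function $t\log(1/t)$ increases on $(0,1/4]$. Therefore $E_kZ_k$ is nonincreasing, and
$$\log\frac{Z_{k+1}}{Z_k}\ge\frac{E_k-E_{k+1}}{E_kZ_k}.$$
Divide (B.2) by $E_kZ_k$ and add the inequalities for $j\le k\le m$. The last terms total at most $C_\beta\sqrt{E_j}$, because $D_k\le E_k-E_{k+1}$.

The quantity $\beta c_0b_{k-1}^2-C\underline b_{k-1}^2$ is nonnegative, so for $k>j$ we may replace its denominator by $E_{k-1}Z_{k-1}$. Discard the nonnegative boundary terms and use $2c_0+1/2=1-p_1$. This gives
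$$\log\frac{Z_{m+1}}{Z_j}\ge\sum\frac1{s_kN_k^2}\Big(b_k^2-\frac{J_k^2}{2(1-p_1)}-\frac C\beta\underline b_k^2\Big)-\eta.$$
Let $c_1=1-\frac1{2(1-p_1)}>0$. By (B.4), (B.5) and then (B.6),
$$\log\frac{Z_{m+1}}{Z_j}\ge\Big(c_1-\frac C\beta\Big)\sum T_k+\sum\lambda_k-\eta.$$
Choose $\beta_0\ge2C/c_1$ and subtract $\log(N_{m+1}/N_j)=\sum\lambda_k+\lambda_m$. ∎

**Proof of Lemma 4.** Put $j=k_0$, and suppose that $\Gamma_k\ge\Gamma_j/3$ for $j\le k\le m$. Then $N_k\le3N_jZ_k/Z_j$, and Lemma 1 gives
$$\sum_{k=j}^{m}N_k^{2L}D_k\le\Big(\frac{3N_j}{Z_j}\Big)^{2L}\int_0^{E_j}\log^{2L}(1/t)\,dt\le CN_j^{2L}E_j\le C\delta.$$
Choose $\delta$ so that the error in (9) is at most one. Then $\Gamma_{m+1}\ge\Gamma_j/e$. By induction, $\Gamma_k\ge\Gamma_j/3$ for all $k\ge j$, and $\sum N_k^{2L}D_k<\infty$. Lemma 5 gives $\Gamma_k\le C$. Hence $N_k=\Theta(Z_k)$, and (9) gives $\sum T_k<\infty$.

Lemma 2 now yields $R_k=O(\sqrt{D_k})$. It also yields $E_k-R_k=O(\sqrt{D_k})$, because $N_k^{2L}\sqrt{D_k}=O(Z_k^{2L}\sqrt{E_k})$ is bounded. Thus $E_k^2=O(E_k-E_{k+1})$, and so $E_k=O(1/k)$. The error in (9) tends to zero as $j\to\infty$, uniformly in $m$. Therefore $\Gamma_k$ converges.

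We have $N_k\to\infty$ and $\lambda_k\le Cb_k/N_k$, so (B.4) forces $\sum s_k=\infty$. Finally,
$$N_{k+1}\le N_k+Cb_k\le(1+CT_k)N_k+O(E_k).$$
This gives $N_k=O(\log k)$. The matching lower bound follows from $Z_k\ge\log k-O(1)$. ∎

### C. Proofs of the Theorems and Propositions

Put $t_k=E_k\Gamma_k=(1-p_1)\beta s_kN_k$. Under Assumption 1, $t_k=\Theta(E_k)$.

**Lemma 9.** Under Assumption 1, $H_k/N_k\to0$. Consequently, $\omega_L\alpha_{L-1}/N\to1$ and $\omega_L,\alpha_{L-1}\to\infty$. Every limiting direction is approached by iterates $u^{k+1}$ along a sequence of indices $k$ on which $R_k/E_k\to1$, $\|r_l^{k+1}\|=O(N_k^LE_k)$, and
$$\Big|G^k-\nabla F-\frac{t_k}NM\xi^{\rm top}\Big|_*=o(E_k).\tag{C.1}$$
Here $\nabla F,N,M,\xi$ are evaluated at $u^{k+1}$.

**Proof.** The sequence $\Delta_k=T_k+T_{k-1}+E_{k-1}-E_k$ is summable. For large $j$, let $\tau_j=(\sum_{k\ge j}\Delta_k)^{1/2}$. Let $m$ be the first index with $\sum_{k=j}^ms_k\ge\tau_j$. Some $k(j)\in[j,m]$ then satisfies $\Delta_{k(j)}\le\tau_js_{k(j)}$. Since $s_k\to0$, (B.4) gives
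$$\sum_{k=j}^m b_k/N_k\to0.$$

At $k(j)$, we have $H^2/N^2\le\tau_j$. One step changes $H/N$ by at most $Cb_k/N_k$, so $H_j/N_j\to0$. The stated consequences follow from the definition of $H$. One step now changes $W_L/\omega_L$ and $a_{L-1}/\alpha_{L-1}$ by $O(b_k/N_k)$. Their values at $j$ and $k(j)+1$ therefore differ by $o(1)$.

Now take $k=k(j)$. Since $\Delta_k=o(s_k)$ and $s_k=O(E_k)$, we have $E_{k-1}/E_k\to1$ and $s_{k-1}/s_k\to1$. By (8) and $|\xi^{\rm low}|\le H$, both $d^{k+1}$ and $d^k$ equal $s_k(\xi^k)^{\rm top}+o(E_k)$ in $|\cdot|_k$. In particular,
$$D_k=O(E_k^2),\qquad \underline b_k+\underline b_{k-1}=o(E_k).$$
Lemma 2 gives $R_k/E_k\to1$ and the residual bound, since one step changes each residual by $O(b_k)$. By (B.1), $|g^k-\nabla F(u^{k+1})|_*=o(E_k)$. Substitute these estimates into the definition of $G^k$. Replacing $N,M,\xi$ by their values at $u^{k+1}$ adds only $o(E_k)$, which proves (C.1). ∎

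**Proof of Theorem 1.** Lemma 4 gives $F(u^k)=O(1/k)$. The activations are 1-Lipschitz, so the stored and forward values differ by at most $CN_k^L\max_l\|r_l^k\|\le CN_k^L\sqrt{E_k}=o(1)$. Since $\log R$ is Lipschitz, (a) follows.

Lemmas 4 and 9 give the estimate for the product in (b). By (8),
$$\log\frac{\omega_L^{k+1}}{\omega_L^k}=(1+o(1))s_k+O\big(\sqrt{s_kT_k}+b_k^2\big),$$
and the same formula holds for $\alpha_{L-1}$. Sum over $k$ and apply Cauchy–Schwarz. Both logarithms are asymptotic to the partial sums of $s_k$, which proves (b).

Along the sequences of Lemma 9, (A.1) gives $q_{\min}^{k+1}=Z_k+O(1)$. Every limiting direction therefore has minimum margin $\gamma$, which proves (c). ∎

**Proof of Theorem 2.** Work at the iterates $u^{k+1}$ from Lemma 9. For $c\ne y_i$, the numbers $\pi_{ic}/t_k$ are bounded. Pass to a subsequence on which they converge to $\mu_{ic}\ge0$, so that $P_L/t_k\to\Lambda$. If a limiting margin exceeds $\gamma$, then
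$$\pi_{ic}/t_k\le e^{Z_k-q_{ic}}/\Gamma_k\to0.$$
Thus $\Lambda$ is a multiplier. Equations (A.5) and (C.1) give
$$\begin{aligned}
P_La_{L-1}^\top&=(t_k/N)\alpha_{L-1}^2W_L+o(\alpha_{L-1}E_k),\\
P_{L-1}&=S_{L-1}\odot\big(W_L^\top P_L-(t_k/N)\omega_L^2a_{L-1}\big)+o(\omega_LE_k),\\
P_l&=S_l\odot(W_{l+1}^\top P_{l+1})+o(\omega_{l+1}E_k)\qquad(l<L-1),\\
P_la_{l-1}^\top&=o(\alpha_{l-1}E_k)\qquad(l<L).
\end{aligned}\tag{C.2}$$
Dividing the first line by $t_k\alpha_{L-1}$ gives $W^*=\Lambda A^{*\top}$. Set $B_l=\alpha_lP_l/(t_kN)$. Since $\omega_{l+1}\alpha_l\le CN$, the other lines are the remaining equations of (3) at the rescaled iterate, with errors $o(1)$. Its residuals $r_l/\alpha_l$ also tend to zero.

If the rescaled weights are bounded, then so are the rescaled $z_l$ and, by recursion, the $B_l$. We may pass to the limit because $\partial h_l$ has a closed graph.

Finally, let $L=2$ and $\sigma_1>0$. By (5), $W_1^k(I-XX^+)$ is constant. Also, $\|W_1X\|\le\|a_1\|/\sigma_1+\|r_1\|$. Hence $W_1/\alpha_1$ is bounded. ∎

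**Proof of Theorem 3.** We test (C.1) against two kinds of directions $\zeta$, with all unlisted components zero.

- Let $V\in\mathbb R^{n\times n}$ satisfy $VX^+X=V$. Assume that $V$ is diagonal or that all layers are linear. Take $\zeta_{W_1}=W_1XVX^+$, $\zeta_{z_l}=z_lV$ and $\zeta_{a_l}=a_lV$. The derivative of $r_l$ is $r_lV$.
- Assume $\sigma_{L-1}=1$. Multiply $W_{L-1}$, $z_{L-1}$ and $a_{L-1}$ on the left by any fixed square matrix $U$. The derivative of $r_{L-1}$ is $Ur_{L-1}$, and the other residuals do not change.

In both cases, $\langle G^k,\zeta\rangle=0$ by (A.5), and $|\zeta|=O(N)$. The residuals contribute $O(N^{2L}E_k^2)=o(NE_k)$ to $\langle\nabla F,\zeta\rangle$. Dividing by $t_kN$ and passing to the limit gives, respectively,
$$\langle A^*-W^{*\top}\Lambda,\ A^*V\rangle=0,\qquad\langle A^*-W^{*\top}\Lambda,\ UA^*\rangle=0.\tag{C.3}$$

(a) Here $X^+X=I$, so we may take $V=e_ie_i^\top$. This gives $\|A^*e_i\|^2=\gamma\sum_c\mu_{ic}$. The left side is positive because sample $i$ has positive margin. Some $\mu_{ic}$ is therefore positive, and the corresponding margin equals $\gamma$.

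(b) The second identity in (C.3), together with $W^*=\Lambda A^{*\top}$, gives $A^*A^{*\top}=W^{*\top}W^*$. The columns of $W^*$ lie in $\mathbf 1^\perp$. Thus there are unit vectors $v,\theta$ with
$$W^*=(e_1-e_2)v^\top/\sqrt2,\qquad A^*=v\theta^\top.\tag{C.4}$$
By (a), $\theta_i=\pm1/\sqrt n$, with sign determined by the class. This is (4).

(c) The hypothesis and the last line of (C.2) give $P_{L-1}=o(\omega_LE_k)$. The entries of $S_{L-1}$ are at least $\sigma_{L-1}>0$, so the second line gives
$$A^*=W^{*\top}\Lambda.$$
Hence $A^*e_i$ satisfies the KKT conditions for the unique minimum-norm point of
$$\{a:\ (e_{y_i}-e_c)^\top W^*a\ge\gamma\ \text{ for all }c\ne y_i\}.$$
This set depends only on $y_i$, which proves within-class collapse. For $K=2$, the two minimum-norm points are opposite multiples of $W^{*\top}(e_1-e_2)$, and (4) follows.

Suppose next that the classes have equal size and $\operatorname{rank}W^*=K-1$. From $W^*=\Lambda\Lambda^\top W^*$ and $\Lambda^\top\mathbf 1=0$, we get $\Lambda\Lambda^\top=\Pi$. Let $Y=(e_{y_1},\dots,e_{y_n})$, so that $YY^\top=(n/K)I$. Then
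$$1=\langle\Lambda,W^*A^*\rangle=\gamma\sum_{i,c}\mu_{ic}=\gamma\langle\Lambda,\Pi Y\rangle\le\gamma(K-1)\sqrt{n/K}.$$
Each column of $W^*A^*$ sums to zero. Therefore
$$\sqrt{n/K}=\|W^{*\top}Y\|\ge\langle W^{*\top}Y,A^*\rangle=\frac1K\sum_{i,c}q_{ic}\ge\frac{\gamma n(K-1)}K\ge\sqrt{n/K}.$$
Equality holds throughout. It gives $A^*=\sqrt{K/n}\,W^{*\top}Y$ and $W^*A^*=\gamma\Pi Y$. Thus $W^*W^{*\top}$ is a multiple of $\Pi$ with trace one, proving (4).

A bias-free classifier of rank one can classify at most two classes with positive margin. The rank is therefore two when $K=3$. ∎

**Proof of Theorem 4.** Here $C'$ denotes constants that may depend on the data, the parameters and $E_0=F(u^0)$. Lemma 1 and (B.3) hold at every iteration. Linear independence gives $\|P_1\|\le C'\sqrt{D_k}$, so $E_k-R_k\le C'D_k$. Put $\psi(t)=1+\log(E_0/t)$. We claim that
$$R_k\psi(R_k)\le C'N_k\sqrt{D_k}.\tag{C.5}$$

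If $E_0<\log2$, then $t\psi(t)\le C'\chi(t)$ on $(0,E_0]$. The claim follows from (A.2) and (B.3).

If $K=2$, let $q,\pi\in\mathbb R^n$ collect the margins and the probabilities of the wrong class. Put $v=W_2^\top(e_1-e_2)$. Since $\sigma_1>0$, (B.3) gives
$$\|q\|\|\pi\|\le\alpha_1\|v\|\|\pi\|=\alpha_1\|W_2^\top P_2\|\le C'N_k\sqrt{D_k}.$$
We also have $R_k\le C'\|\pi\|$ and $\|q\|\ge-\log(e^{R_k/n}-1)\ge\psi(R_k)/C'$. The last inequality uses $R_k\le E_0<n\log2$. This proves (C.5).

The quantity $\sqrt{D_k}\,\psi(E_k)$ is bounded, and $\psi(E_k)\le\psi(R_k)$. Hence $E_k\psi(E_k)\le C'N_k\sqrt{D_k}$. Since $t\psi(t)$ increases on $(0,E_0]$,
$$\log\frac{N_{k+1}}{N_k}\le\frac{C\sqrt{D_k}}{N_k}\le C'\frac{E_k-E_{k+1}}{E_k\psi(E_k)}\le C'\log\frac{\psi(E_{k+1})}{\psi(E_k)}.$$
Thus $N_k\le N_0\psi(E_k)^{C'}$. If $E_k$ had a positive limit, $N_k$ would be bounded and $D_k$ would be bounded away from zero, contradicting Lemma 1. Therefore $E_k\to0$ and $E_kN_k^{2L}\to0$, so Assumption 1 holds. Theorem 3(c) applies because $a_{L-2}=X$ is fixed. ∎

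**Proof of Proposition 1.** Choose a network that classifies the data correctly at $\varepsilon=0$. Scale its last layer so that Assumption 1 holds strictly at $k_0=0$. The threshold $\delta$ does not depend on $X$, so the assumption persists for small $\varepsilon>0$. Theorem 3(a) gives the first claim.

Lyu and Li [2, Theorem 4.1 and Appendix A] prove the following for gradient flow with logistic loss on these $L$-homogeneous networks. Once $R<\log2$, the quantity $-\log(e^R-1)/\|\mathbf W\|^L$ is nondecreasing, where $\mathbf W$ collects all weights. By (A.1), $q_{\min}\ge\gamma_0\|\mathbf W\|^L$ at all times, with $\gamma_0>0$ uniform for small $\varepsilon$.

The score $q=f_1-f_2$ is positively homogeneous and $\sqrt2\|\mathbf W\|^L$-Lipschitz in the input. Hence
$$q(x_2)\ge2q(x_1)-\sqrt2\,\varepsilon\|\mathbf W\|^L\ge(2-\sqrt2\,\varepsilon/\gamma_0)\,q(x_1),$$
which proves the second claim. ∎

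**Proof of Proposition 2.** Start from $W_1=z_1=2I-\mathbf 1\mathbf 1^\top$, $a_1=I$ and $W_2=t(e_{y_1},\dots,e_{y_n})$. Assumption 1 holds for large $t$.

By induction, the off-diagonal entries of $W_1$ and $z_1$ remain equal to $-1$. Indeed, their gradients and momenta vanish. Since $b_k\le1/2$, each new off-diagonal entry of $z_1$ is negative, so its slope is zero and (A.5) shows that it does not move. Thus $a_1^k$ is always diagonal. Every column of $A^*$ is nonzero by Theorem 1(c). ∎

**Proof of Proposition 3.** The derivation of (C.4) did not use linear independence, so it applies here. By Theorem 1(a), $\theta\in\operatorname{range}X^\top$. Let $\mu_i$ be the multiplier of sample $i$. Taking $V=\theta w^\top X$ in (C.3), for arbitrary $w$, gives
$$X(\theta-\sqrt2\,\varsigma\odot\mu)=0.$$
With feasibility and complementary slackness, these are the KKT conditions for minimizing $\|\theta\|^2/2$ over $\theta\in\operatorname{range}X^\top$ subject to $\varsigma_i\theta_i\ge\gamma/\sqrt2$. This convex problem has a unique solution, which is a positive multiple of $X^\top w^\star$. All limiting directions therefore give the stated scores. ∎
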